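# The Optimal Number of Ridge Solves for High-Accuracy Group Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization-minimization (MM) and related algorithms fit the group lasso through a sequence of reweighted ridge regressions. This article determines how many such regressions are needed for high accuracy. We consider deterministic algorithms that access the design only through exact ridge solves with diagonal weights, and we count only these solves. For $J$ groups and relative error $\epsilon\le 1/(200\sqrt J)$, every such algorithm needs $\Omega(\min\{J,(J/\epsilon)^{1/3}\})$ solves in the worst case, even when each group consists of two orthonormal predictors. We also construct an algorithm whose solve count is bounded independently of the conditioning and of the group sizes. It attains the lower bound up to a constant factor when $J^{-2}\le\epsilon\le J^{-1/2}(\log J)^{-5}$ and the penalty satisfies $\lambda\ge\lambda_{\max}/10$. For such penalties, the ordinary lasso needs only $O(\sqrt J\log(J/\epsilon))$ solves. At accuracy $J^{-2}$, passing from single predictors to pairs therefore raises the cost from $O(\sqrt J\log J)$ to $\Theta(J)$.

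*Keywords:* group selection, majorization-minimization (MM), reweighted least squares, oracle complexity

## 1 Introduction

The group lasso (Yuan and Lin, 2006) selects predictors in prespecified blocks. Let $y\in\mathbb R^n$ be a nonzero response and let $Z=[Z_1,\dots,Z_J]\in\mathbb R^{n\times p}$, where $Z_j$ has $p_j$ columns and $J\ge2$. After multiplication by $2n$, the objective is

$$f(\theta):=\|y-Z\theta\|^2+2\sum_{j=1}^J\alpha_j\|\theta_j\|,\qquad \alpha_j:=n\lambda\sqrt{p_j}.\tag{1}$$

The design is *sphered* if $Z_j^\top Z_j=I$ for every $j$ (Simon and Tibshirani, 2012). We write $f^*$ for the minimum of (1) and call $\theta$ an *$\epsilon$-solution* if $f(\theta)\le(1+\epsilon)f^*$. We let $\lambda_{\max}$ be the smallest penalty for which $\theta=0$ is optimal, and put $\rho:=\max\{1,\lambda_{\max}/\lambda\}$.

The article *A Fast MM Algorithm for Group Lasso*, cited below as FMM, minimizes (1) through one auxiliary variable per group. Its objective is

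$$g(\gamma):=y^\top G(\gamma)y+\sum_j\alpha_j^2\gamma_j,\qquad G(\gamma):=M(\gamma)^{-1},\qquad M(\gamma):=I+\sum_j\gamma_jZ_jZ_j^\top,\tag{2}$$

for $\gamma\in\mathbb R_+^J$. Each iteration computes $G(\gamma)y$, the residual of a ridge regression. FMM proves convergence when the minimizer is unique, and its experiments show iteration counts that change little as the predictors become correlated. This raises two questions. How fast can a method built from such regressions be, uniformly over designs? And is the group lasso any harder for these methods than a lasso with $J$ predictors, which has the same number of auxiliary variables?

The closest earlier work is that of Chin et al. (2013), who minimize sums of $J$ Euclidean norms using linear systems with one weight per group. Up to logarithms, they need $J^{1/3}\epsilon^{-8/3}$ systems at low accuracy and $J^{3/2}$ at high accuracy. They pose the problem of finding faster algorithms with good accuracy. For $\ell_1$ and $\ell_\infty$ regression, Ene and Vladu (2019) obtain $J^{1/3}\epsilon^{-2/3}+\epsilon^{-2}$, again up to logarithms. Manoj and Patel (2026) obtain the same leading term for a maximum of group norms, using block weights. Cutting-plane methods applied to (2) take a number of solves that is nearly linear in $J$.

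The lower bounds of Nemirovsky (1992), Braverman et al. (2020) and Dereziński et al. (2026) count matrix-vector products. They do not address our questions, because their hard instances are linear systems, which a single exact solve would dispose of.

We answer both questions for deterministic algorithms at high accuracy. For sphered groups of size two, $\rho\le10$ and $\epsilon\le J^{-1/2}(\log J)^{-5}$, the optimal number of ridge solves is

$$\Theta\big(\min\{J,\ (J/\epsilon)^{1/3}\}\big).$$

If also $\epsilon\ge J^{-2}$, the same order is optimal when groups of any size are allowed. The lasso needs only about $\sqrt J$ solves, so grouping makes the problem polynomially harder. We know of no earlier separation of this kind. The upper bound also improves on the counts above. At $\epsilon=1/J$, for example, it is $O(J^{2/3})$, while all of them are at least of order $J$.

Section 2 defines ridge solves and reviews the square-root bound for the lasso. Section 3 constructs the new algorithm, Section 4 gives the lower bound, and Section 5 discusses what remains open. Proofs are in the supplementary sections.

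## 2 Ridge Solves

**Definition 2.1 (Ridge Solve).** A *ridge solve* takes a diagonal matrix $D\succeq0$ and vectors $b\in\mathbb R^n$, $c\in\mathbb R^p$, and returns

$$r=(I+ZDZ^\top)^{-1}(b-Zc)\qquad\text{and}\qquad Z^\top r.$$

Equivalently, $r$ is the unique solution of

$$r+Z\theta=b,\qquad \theta=c+DZ^\top r.\tag{3}$$

If $D\succ0$, this $\theta$ minimizes $\|b-Z\theta\|^2+(\theta-c)^\top D^{-1}(\theta-c)$. An algorithm knows $y$, $\lambda$ and the group sizes. It chooses each triple $(D,b,c)$, and finally its output, as an arbitrary function of the earlier answers. All other computation is exact and free of charge.

An exact MM iteration of FMM is one solve. So is a value and gradient of $g$, or a subsequent Hessian-vector product. The model thus includes extrapolated MM schemes and quasi-Newton methods such as that of Poon and Peyré (2021). The choice $D=0$ gives products with $Z$ and $Z^\top$. Hence proximal gradient methods and the conjugate gradient version of MM are included as well.

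We use the standard dual quantities

$$d(r):=2y^\top r-\|r\|^2,\qquad \sigma_j(r):=\alpha_j^2-\|Z_j^\top r\|^2,\qquad L(\gamma,r):=d(r)+\sum_j\gamma_j\sigma_j(r).$$

A vector $r$ is *feasible* if all its slacks $\sigma_j(r)$ are nonnegative. With $\|x\|_A^2:=x^\top Ax$, expanding squares gives

$$L(\gamma,r)=g(\gamma)-\|r-G(\gamma)y\|^2_{M(\gamma)},\tag{4}$$

$$f(\theta)-d(r)=\|y-Z\theta-r\|^2+2\sum_j\big(\alpha_j\|\theta_j\|-\theta_j^\top Z_j^\top r\big).\tag{5}$$

Define $\theta_j(\gamma):=\gamma_jZ_j^\top G(\gamma)y$, so that $y-Z\theta(\gamma)=G(\gamma)y$. Then

$$g(\gamma)-f(\theta(\gamma))=\sum_j\gamma_j\big(\alpha_j-\|Z_j^\top G(\gamma)y\|\big)^2.$$

Together with (5), this shows that every feasible $r$ satisfies

$$d(r)\le f^*\le f(\theta(\gamma))\le g(\gamma).\tag{6}$$

Since $y/\rho$ is feasible, we also have $f^*\ge\|y\|^2/\rho$.

Our benchmark is a standard consequence of interior-point theory. Supplementary Section A checks that it fits the present model.

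**Proposition 2.1 (Square-Root Bound).** *Let $0<\epsilon\le1$. If $D$ may be block diagonal, with one positive semidefinite block per group, then $O(\sqrt J\log(J\rho/\epsilon))$ solves yield an $\epsilon$-solution. In particular, this many ridge solves suffice when every $p_j=1$.*

## 3 Auxiliary Subspace Algorithm

Our algorithm uses only matrices of the form $G(\gamma)$. It runs in phases, and all solves within a phase use the same $\gamma$. Sphering is not needed in this section.

### 3.1 Centered Pairs

We call $(\bar\gamma,\bar r)$, with $\bar\gamma>0$, a *centered pair at level $\eta$* if

$$g(\bar\gamma)-d(\bar r)\le\eta\qquad\text{and}\qquad\bar\gamma_j\,\sigma_j(\bar r)\ge\frac{\eta}{64J}\quad\text{for all }j.\tag{7}$$

The choice $\bar r=0$, $\bar\gamma_j=\|y\|^2/(J\alpha_j^2)$ is centered at level $2\|y\|^2$. Each phase halves the level.

### 3.2 Constructing a Surrogate

For a subspace $S\subseteq\mathbb R^n$, define

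$$g_S(\gamma):=\max_{r\in S}L(\gamma,r).$$

This smooth convex function lies below $g$. It can be evaluated without further solves once $Z^\top$ is known on $S$. We alternate between minimizing a stabilized version of $g_S$ and enlarging $S$.

Given a centered pair at level $\eta$, put $\bar G:=G(\bar\gamma)$, $K:=g(\bar\gamma)+\eta$ and $\ell:=\log(4J)$. Define

$$\pi_j:=\sigma_j(\bar r)+\frac{\alpha_j^2\eta}{K},\qquad x_j:=\frac{\pi_j\gamma_j}{\eta},\qquad \kappa:=\begin{cases}(JK/\eta)^{1/3},&K/\eta\le J^2,\\ K/\eta,&\text{otherwise.}\end{cases}$$

Thus $x$ is a rescaling of $\gamma$. For a set $H$ of *heavy* groups, the stabilizer is $\Phi_H(\gamma):=\frac{\eta}{64}\sum_j\phi_j(x_j)$, where

$$\phi_j(x):=-\frac{\log(Jx)}{J}-\frac{\ell}{\ell-1}\,\frac{(Jx)^{1-1/\ell}}{J}+\frac{[1-\kappa x]_+^2\,\mathbf 1_{\{j\notin H\}}-1}{2\kappa}.\tag{8}$$

All three terms are convex and nonincreasing. The first keeps the iterates centered, the second limits their relative movement, and the third limits the movement of groups with $x_j<1/\kappa$. A group that reaches $1/\kappa$ is declared heavy and receives a solve of its own.

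**Algorithm 3.1 (One Phase).** Start from $S_0=\operatorname{span}\{\bar r,\bar Gy\}$ and $H_0=\emptyset$. For $t=0,1,\dots$, perform the following steps.

1. Let $\gamma^{(t)}$ minimize $g_{S_t}+\Phi_{H_t}$ over $\gamma>0$, and let $r_t$ maximize $L(\gamma^{(t)},\cdot)$ over $S_t$.
2. Compute $\bar Gq_t$, where $q_t:=y-M(\gamma^{(t)})r_t$.
3. If $\sum_{s\le t}\|q_s\|_{\bar G}^{-2}\ge32/\eta$, take weights $\beta_s\propto\|q_s\|_{\bar G}^{-2}$ that sum to one, and return
$$\gamma^+=\frac18\bar\gamma+\frac78\sum_{s\le t}\beta_s\gamma^{(s)},\qquad r^+=\sum_{s\le t}\beta_sr_s.$$
When $q_t=0$, the test is passed and $\beta_t=1$.
4. Set $H_{t+1}=H_t\cup\{j:x_j^{(t)}\ge1/\kappa\}$. Form $S_{t+1}$ by adding to $S_t$ the vector $\bar Gq_t$ and the vectors $\bar GZ_jZ_j^\top\bar r$ for $j\in H_{t+1}\setminus H_t$.

Step 2 is one ridge solve, with $D_j=\bar\gamma_jI$, $b=y-r_t$ and $c_j=\gamma_j^{(t)}Z_j^\top r_t$. Its answer determines $\|q_t\|_{\bar G}=\|\bar Gq_t\|_{M(\bar\gamma)}$. Each new heavy group costs one more solve. These solves also reveal $Z^\top$ on $S_{t+1}$.

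Several ingredients have precedents. Lanza et al. (2015) combine reweighting with subspaces enlarged by residuals. The weights in Step 3 are those of minimal residual smoothing (see Zhou and Walker, 1994). Ouyang (2026) buys the columns of exceptional coordinates to obtain a cubic rate for quadratics over an $\ell_1$ ball, and Karmarkar et al. (2026) learn parts of the matrix for a similar purpose.

### 3.3 Convergence

**Lemma 3.1 (Halving the Level).** *Algorithm 3.1 returns a centered pair at level $\eta/2$ after*

$$O\big(\sqrt{J\log J}+\min\{J,(JK/\eta)^{1/3}\}\big)$$

*ridge solves.*

The full algorithm starts from the pair in Section 3.1 and repeats phases until $\eta\le\epsilon\,d(\bar r)$. It then outputs $\theta(\bar\gamma)$. The lemma and the following theorem are proved in supplementary Section B.

**Theorem 3.1 (Upper Bound).** *Let $0<\epsilon\le1$ and $\mathcal L:=\log_2(8\rho/\epsilon)$. For every design and all group sizes, the algorithm returns an $\epsilon$-solution after*

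$$O\Big(\min\big\{(J/\epsilon)^{1/3}+\mathcal L\sqrt{J\log J},\ \ J\mathcal L\big\}\Big)$$

*ridge solves, with an absolute implied constant. These solves involve at most $\mathcal L+1$ different matrices $G(\gamma)$.*

## 4 Lower Bound

### 4.1 A Design Made of Two Orthonormal Bases

Fix an integer $m$ and a number $\delta\in[m^{-1/2},1/2]$ such that

$$T:=\lfloor m\delta/2000\rfloor\ge1,\qquad\text{and put}\qquad h:=\frac1{40m\delta^2}\le\frac1{40}.$$

Identify $\mathbb R^n$, where $n=2m$, with $\mathbb R^m\otimes\mathbb R^2$. The unit vectors

$$v:=\big(\sqrt{1/2+h},\ \sqrt{1/2-h}\big)^\top,\qquad v':=\big(-\sqrt{1/2+h},\ \sqrt{1/2-h}\big)^\top$$

satisfy $v^\top v'=-2h$. Every diagonal quadratic form takes the same value on both.

A *chain* is an orthonormal family $z_0,w_0,\dots,z_T,w_T\in\mathbb R^m$, orthogonal to $\mathbf 1$, such that all entries of

$$\xi:=\sum_{t=0}^Tz_t\qquad\text{and}\qquad\xi':=\sum_{t=0}^Tw_t$$

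lie in $[-\delta,2]$. Given a chain, define

$$u_t^\pm:=z_t\otimes v\pm w_t\otimes v',\qquad\zeta_0:=\mathbf 1\otimes v+hu_0^+,\qquad\zeta_t:=u_t^+-u_{t-1}^-\quad(1\le t\le T).$$

The vectors $\mathbf 1\otimes v,u_0^\pm,\dots,u_T^\pm$ are mutually orthogonal. Hence so are $\zeta_0,\dots,\zeta_T,u_T^-$.

Let $\Pi_t$ be the orthogonal projection onto $\operatorname{span}\{\zeta_0,\dots,\zeta_t\}$, and let $R_t:=I-2\Pi_t$. The instance is

$$Z:=[\,I,\ R_T\,],\qquad y:=3\zeta_0,\qquad\lambda:=1/(n\sqrt2).\tag{9}$$

The columns of each of the two orthogonal matrices are grouped into their $m$ natural pairs. This gives $J=2m$ sphered groups with $\alpha_j=1$. We split coefficient vectors as $\theta=(\theta_I,\theta_R)$.

**Lemma 4.1 (The Last Link Is Needed).** *For every chain, instance (9) has $\rho\le4$. Moreover, every $\theta$ with $\theta_R\perp u_T^-$ satisfies*

$$f(\theta)>\Big(1+\frac1{200m^2\delta^3}\Big)f^*.$$

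### 4.2 Hiding the Chain

As in the resisting-oracle arguments of Nemirovsky (1992), we build the instance while the algorithm runs. The new difficulty is that an exact inverse can carry information along the whole chain at once. We prevent this by making $u_t^+$ and $u_t^-$ orthogonal with respect to all the weight matrices that arise in solve $t$. This uses the symmetry between $v$ and $v'$, which the block weights of Proposition 2.1 need not respect.

**Lemma 4.2 (One Link per Solve).** *For every deterministic algorithm that makes at most $T-1$ ridge solves, there is a chain such that the output on instance (9) satisfies $\theta_R\perp u_T^-$.*

Both lemmas and the next theorem are proved in supplementary Section C.

**Theorem 4.1 (Lower Bound).** *There are absolute constants $c_0>0$ and $J_0$ with the following property. Let $J\ge J_0$ and $0<\epsilon\le1/(200\sqrt J)$. Every deterministic algorithm that makes fewer than*

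$$c_0\min\{J,(J/\epsilon)^{1/3}\}$$

*ridge solves fails to return an $\epsilon$-solution on some instance with $J$ sphered groups of size two and $\rho\le4$.*

On design (9), the groups within each half are mutually orthogonal. One cycle of block coordinate descent in the natural order can therefore be reproduced by two solves with $D=0$. For even $J$, the bound thus also applies to the number of such cycles, and so covers both methods compared in FMM.

### 4.3 Optimality

Consider sphered instances with $J$ groups of size at most $\bar p$ and with $\rho\le10$, the range of penalties used for the paths in FMM. Let $N_{\bar p}(J,\epsilon)$ be the smallest number of ridge solves with which a deterministic algorithm finds an $\epsilon$-solution on all such instances.

**Corollary 4.1 (Optimal Number of Solves).** *Let $J$ be sufficiently large and let $0<\epsilon\le J^{-1/2}(\log J)^{-5}$. With absolute constants,*

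$$N_1(J,\epsilon)=O\big(\sqrt J\log(J/\epsilon)\big),\qquad N_2(J,\epsilon)=\Theta\big(\min\{J,(J/\epsilon)^{1/3}\}\big).$$

*If also $\epsilon\ge J^{-2}$, then $N_{\bar p}(J,\epsilon)=\Theta((J/\epsilon)^{1/3})$ for every $2\le\bar p\le\infty$.*

*Proof.* Proposition 2.1 bounds $N_1$, and Theorem 4.1 gives the lower bounds. If $\epsilon\ge J^{-2}$, then $\mathcal L=O(\log J)$, while $(J/\epsilon)^{1/3}\ge\sqrt J(\log J)^{5/3}$. Theorem 3.1 therefore gives $O((J/\epsilon)^{1/3})$. If $\epsilon<J^{-2}$ and $\bar p=2$, then $2J$ solves with $D=0$ reveal every column of $Z$. $\square$

## 5 Conclusions

The auxiliary objective reduces the group lasso to $J$ variables, but it does not make the problem as easy as a lasso of that size. At accuracy $J^{-2}$, no deterministic choice of diagonal weights, extrapolations or restarts avoids order $J$ solves in the worst case. Weights that couple the predictors within a group reduce this to nearly $\sqrt J$. On the other hand, under the conditions of the last part of Corollary 4.1, large groups cost no more than pairs, and logarithmically many reweightings attain the optimal order.

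These results count solves and make no claim about running time. The minimization in Step 1 is assumed exact, and the constants have not been optimized. We leave open the complexity for randomized algorithms, and whether large groups need more than $O(J)$ solves when $\epsilon\ll J^{-2}$. We do not claim optimality for errors above the range of Corollary 4.1.

## References

*A Fast MM Algorithm for Group Lasso* (FMM). Manuscript with supplementary materials.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. In *Conference on Learning Theory*.

Chin, H. H., Mądry, A., Miller, G. L., and Peng, R. (2013). Runtime guarantees for regression problems. In *Innovations in Theoretical Computer Science*.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*.

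Dereziński, M., Epperly, E. N., and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. *arXiv:2602.04842*.

Ene, A. and Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. *arXiv:1902.06391*.

Karmarkar, I., O'Carroll, L., and Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. *arXiv:2601.02347*.

Lanza, A., Morigi, S., Reichel, L., and Sgallari, F. (2015). A generalized Krylov subspace method for $\ell_p$-$\ell_q$ minimization. *SIAM Journal on Scientific Computing*, 37(5):S30–S50.

Manoj, N. S. and Patel, K. K. (2026). Distributionally robust linear regression with block Lewis weights. *arXiv:2607.00252*.

Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *Journal of Complexity*, 8(2):153–175.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

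Ouyang, Y. (2026). An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. *arXiv:2609.10314*.

Poon, C. and Peyré, G. (2021). Smooth bilevel programming for sparse regularization. In *Advances in Neural Information Processing Systems*.

Simon, N. and Tibshirani, R. (2012). Standardization and the group lasso penalty. *Statistica Sinica*, 22(3):983–1001.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society: Series B*, 68(1):49–67.

Zhou, L. and Walker, H. F. (1994). Residual smoothing techniques for iterative methods. *SIAM Journal on Scientific Computing*, 15(2):297–312.

# Supplementary Materials

## A Proof of the Square-Root Bound

*Proof of Proposition 2.1.* Define

$$B_j(s):=-\log(\alpha_j^2-\|s\|^2),\qquad B(r):=\sum_jB_j(Z_j^\top r),\qquad\Psi_\mu:=-d/\mu+B.$$

We use three standard facts (Nesterov, 2004, Chapter 4).

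- The function $\Psi_\mu$ is self-concordant.
- The barrier satisfies $\nabla B\,\nabla B^\top\preceq J\,\nabla^2B$.
- If the Newton decrement $\nu$ of $\Psi_\mu$ is at most $1/4$, then a Newton step stays in the domain and gives a decrement at most $2\nu^2$.

At $r=0$ and $\mu=128\|y\|^2$, we have $\nu\le1/8$. Replacing $\mu$ by $\mu/(1+a)$ increases the Hessian and changes the gradient to $(1+a)\nabla\Psi_\mu-a\nabla B$. For $a=1/(9\sqrt J)$, the new decrement is at most $(1+a)/8+a\sqrt J\le1/4$. One Newton step then restores $\nu\le1/8$. Hence we reach $\mu\le\epsilon\|y\|^2/(3J\rho)$ in $O(\sqrt J\log(J\rho/\epsilon))$ steps. The value of $\rho$ is obtained from $Z^\top y$.

With $s_j=Z_j^\top r$, the Newton step $\Delta$ is returned by one solve with

$$b=y-r,\qquad c_j=\tfrac\mu2\nabla B_j(s_j),\qquad D_j=\tfrac\mu2\nabla^2B_j(s_j).$$

At the final point, output $\theta=c+DZ^\top\Delta$. Then $y-Z\theta-r=\Delta$ by (3). Since $\nu\le1$, we have $\|\Delta\|^2\le\mu/2$ and $\|Z_j^\top\Delta\|_{\nabla^2B_j}\le1$.

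Suppose that $\|s_j+k\|\le\alpha_j$, and put $\tau:=\nabla B_j(s_j)^\top k$. Then $\|k\|^2/\sigma_j(r)\le1-\tau$, and so

$$\|k\|^2_{\nabla^2B_j}=2\|k\|^2/\sigma_j(r)+\tau^2\le(2-\tau)^2.$$

It follows that $\theta_j^\top k\le\frac\mu2(\tau+2-\tau)=\mu$. Maximizing over $k$ gives $\alpha_j\|\theta_j\|-\theta_j^\top s_j\le\mu$. By (5), $f(\theta)-f^*\le3J\mu\le\epsilon f^*$. $\square$

## B Proof of Convergence

Throughout this section, $C$ denotes an absolute constant that may change from line to line.

The function minimized in Step 1 is strictly convex. It tends to infinity at the boundary of the orthant. It also does so at infinity, because $g_S(\gamma)\ge L(\gamma,0)=\sum_j\alpha_j^2\gamma_j$ and $\Phi_H$ decreases sublinearly. The minimizer therefore exists, and the optimality conditions are

$$q_t\perp S_t,\qquad\sigma_j(r_t)=-\partial_j\Phi_{H_t}(\gamma^{(t)})=\frac{\pi_j}{64}\Big(\frac1{Jx_j}+(Jx_j)^{-1/\ell}+[1-\kappa x_j]_+\mathbf 1_{\{j\notin H_t\}}\Big),\tag{B.1}$$

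where $x=x^{(t)}$. In particular, $r_t$ is feasible. Write

$$L_t:=L(\gamma^{(t)},r_t),\qquad\Sigma_t:=\sum_j\gamma_j^{(t)}\sigma_j(r_t)=L_t-d(r_t).$$

**Lemma B.1 (Size of the Iterates).** *At every iteration, $\gamma_j^{(t)}\sigma_j(r_t)\ge\eta/(64J)$ for all $j$, and*

$$\|x^{(t)}\|_1\le3,\qquad\Sigma_t\le\eta/8,\qquad L_t\ge d(\bar r),\qquad\|r_t-\bar r\|^2_{M(\gamma^{(t)})}\le9\eta/8.$$

*Proof.* The first claim follows from (B.1). Since $(Jx_j)^{1-1/\ell}\le1+Jx_j$, the same equation gives

$$\Sigma_t\le\frac\eta{32}\big(1+\|x^{(t)}\|_1\big).\tag{B.2}$$

By (6), $L_t\le g(\bar\gamma)+\Sigma_t$. Both $\bar r$ and $0$ belong to $S_t$, so

$$\|r_t-\bar r\|^2_{M(\gamma^{(t)})}+\sum_j\gamma_j^{(t)}\sigma_j(\bar r)=L_t-d(\bar r)\le\eta+\Sigma_t,\qquad\sum_j\alpha_j^2\gamma_j^{(t)}\le L_t\le K+\Sigma_t.\tag{B.3}$$

As $K\ge\eta$, these inequalities give $\|x^{(t)}\|_1\le2+2\Sigma_t/\eta$. Combining this with (B.2) yields $\|x^{(t)}\|_1\le11/5$. The other claims now follow from (B.2) and (B.3). $\square$

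Let $V_t:=L_t+\Phi_{H_t}(\gamma^{(t)})$ be the minimum in Step 1, and put $\Delta_t:=V_{t+1}-V_t$.

**Lemma B.2 (Total Movement).** *We have*

$$\Delta_t=\|r_{t+1}-r_t\|^2_{M(\gamma^{(t+1)})}+\mathcal D_t,\tag{B.4}$$

*where $\mathcal D_t\ge0$ is the value at $\gamma^{(t+1)}$ of $\Phi_{H_{t+1}}$ minus its linearization at $\gamma^{(t)}$. Moreover,*

$$\sum_{s<t}\Delta_s\le2\eta,\qquad|H_t|\le256\kappa.$$

*Proof.* A group entering $H_{t+1}$ has $x_j^{(t)}\ge1/\kappa$. Therefore $\Phi_{H_t}$ and $\Phi_{H_{t+1}}$ have the same value and gradient at $\gamma^{(t)}$. Since $r_t\in S_{t+1}$,

$$L_{t+1}-L_t=\|r_{t+1}-r_t\|^2_{M(\gamma^{(t+1)})}+\sum_j\big(\gamma_j^{(t+1)}-\gamma_j^{(t)}\big)\sigma_j(r_t).$$

Substituting (B.1) proves (B.4).

Suppose that $\|x\|_1\le3$ and $H=\emptyset$. The sums over $j$ of the three terms in (8) are then at least $-\log3$, $-8$ and $-3$, respectively. Here we used Jensen's inequality, the bound $\ell\ge2$, and the inequality $[1-\kappa x]_+^2\ge1-2\kappa x$. Hence

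$$V_0\ge d(\bar r)-13\eta/64.$$

At $\gamma=\bar\gamma$, condition (7) gives $Jx_j\ge1/64$. Using $\bar\gamma$ as a competitor in Step 1, we obtain

$$V_t\le g(\bar\gamma)+\frac\eta{64}\Big(\log64-\frac{|H_t|}{2\kappa}\Big).$$

Thus $0\le V_t-V_0\le2\eta-\eta|H_t|/(128\kappa)$, which proves both bounds. $\square$

Call an iteration $t$ *quiet* if $H_t=H_{t+1}=H_{t+2}$.

**Lemma B.3 (Residuals Force Movement).** *At a quiet iteration,*

$$\|q_t\|_{\bar G}^2\le\Lambda\Delta_t,\qquad\text{where}\quad\Lambda:=C\Big(J\ell+\frac{JK}{\eta\kappa}\Big).$$

*Proof.* Write $\gamma,x,r$ for the quantities at iteration $t$, use primes for iteration $t+1$, and put $H=H_t$.

On $(0,3]$, the second term of (8) has second derivative $(Jx)^{-1/\ell}/(\ell x)\ge1/(3\ell x)$. For $j\notin H$, both $x_j$ and $x_j'$ lie in $(0,1/\kappa)$, where the third term has second derivative $\kappa$. Consequently, (B.4) gives

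$$\|r'-r\|_{M(\gamma')}^2\le\Delta_t,\qquad\sum_j\frac{(x_j'-x_j)^2}{x_j+x_j'}\le\frac{C\ell\Delta_t}\eta,\qquad\sum_{j\notin H}(x_j'-x_j)^2\le\frac{C\Delta_t}{\eta\kappa}.\tag{B.5}$$

From (7) and the definition of $\pi_j$, we also have

$$\frac{\eta}{\pi_j\bar\gamma_j}\le64J,\qquad\frac{\eta\alpha_j^2}{\pi_j}\le K.\tag{B.6}$$

Let $e:=\bar Gq_t/\|q_t\|_{\bar G}$. Then $\|e\|_{M(\bar\gamma)}=1$, and so $\sum_j\bar\gamma_j\|Z_j^\top e\|^2\le1$. Since $e\in S_{t+1}$, we have $e^\top q_{t+1}=0$. Hence

$$\|q_t\|_{\bar G}=e^\top(q_t-q_{t+1})=A_1+A_2+A_3,$$

where

$$A_1:=e^\top M(\gamma')(r'-r),\qquad A_2:=\sum_j(\gamma_j'-\gamma_j)\,e^\top Z_jZ_j^\top(r-\bar r),\qquad A_3:=\sum_j(\gamma_j'-\gamma_j)\,e^\top Z_jZ_j^\top\bar r.$$

By (B.6) and $x_j'\le3$, we have $M(\gamma')\preceq192J\,M(\bar\gamma)$. Thus $A_1^2\le192J\Delta_t$.

For the second term, the Cauchy–Schwarz inequality gives

$$A_2^2\le\max_j\frac{(\gamma_j'-\gamma_j)^2}{\bar\gamma_j(\gamma_j+\gamma_j')}\cdot\Big(\|r-\bar r\|^2_{M(\gamma)}+\|r-\bar r\|^2_{M(\gamma')}\Big).$$

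The first factor is at most $CJ\ell\Delta_t/\eta$ by (B.5) and (B.6). The second is at most $8\eta$ by Lemmas B.1 and B.2, because

$$\|r-\bar r\|^2_{M(\gamma')}\le2\|r'-\bar r\|^2_{M(\gamma')}+2\Delta_t.$$

Thus $A_2^2\le CJ\ell\Delta_t$.

Finally, heavy groups contribute nothing to $A_3$, since $\bar GZ_jZ_j^\top\bar r\in S_t$ for $j\in H$ and $q_t\perp S_t$. Using $\|Z_j^\top\bar r\|\le\alpha_j$, (B.6) and (B.5), we get

$$A_3^2\le\sum_{j\notin H}\frac{\alpha_j^2(\gamma_j'-\gamma_j)^2}{\bar\gamma_j}\le64JK\sum_{j\notin H}(x_j'-x_j)^2\le\frac{CJK}{\eta\kappa}\Delta_t.$$

Adding the three bounds completes the proof. $\square$

*Proof of Lemma 3.1.* Suppose that the test in Step 3 fails at iterations $0,\dots,N-1$. Let $Q$ be the set of quiet iterations among $0,\dots,N-2$. At most $2|H_N|$ of those iterations are not quiet. By Lemmas B.2 and B.3,

$$|Q|^2\le\sum_{t\in Q}\|q_t\|^2_{\bar G}\ \sum_{t\in Q}\|q_t\|^{-2}_{\bar G}\le2\Lambda\eta\cdot\frac{32}\eta.$$

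Therefore $N\le1+2|H_N|+8\sqrt\Lambda$. The phase stops after $O(\min\{J,\kappa\}+\sqrt\Lambda)$ solves, and the choice of $\kappa$ gives the stated count.

It remains to check (7) at level $\eta/2$. For $s<t$, we have $\bar Gq_s\in S_t$, and hence $q_t^\top\bar Gq_s=0$. Thus $\tilde q:=\sum_s\beta_sq_s$ satisfies

$$\|\tilde q\|_{\bar G}^2=\Big(\sum_s\|q_s\|_{\bar G}^{-2}\Big)^{-1}\le\frac\eta{32}.$$

The function $L(\gamma^{(s)},\cdot)$ is concave with gradient $2q_s$ at $r_s$, and $q_s$ is orthogonal to both $r_s$ and $\bar Gy$. So, for every $r$,

$$L(\gamma^{(s)},r)\le L_s+2q_s^\top(r-\bar Gy).$$

Put $\tilde L:=\sum_s\beta_sL_s$. Averaging these inequalities and using (4) gives

$$L(\gamma^+,r)\le\tfrac78\tilde L+\tfrac18g(\bar\gamma)+\tfrac74\tilde q^\top(r-\bar Gy)-\tfrac18\|r-\bar Gy\|^2_{M(\bar\gamma)}\le\tfrac78\tilde L+\tfrac18g(\bar\gamma)+8\|\tilde q\|^2_{\bar G}.$$

Now $g(\bar\gamma)\le d(\bar r)+\eta\le\tilde L+\eta$, so maximizing over $r$ yields $g(\gamma^+)\le\tilde L+3\eta/8$. Concavity of $d$ and Lemma B.1 give $d(r^+)\ge\tilde L-\eta/8$. Hence $g(\gamma^+)-d(r^+)\le\eta/2$.

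Lastly, concavity of $\sigma_j$ and the Cauchy–Schwarz inequality give

$$\gamma_j^+\sigma_j(r^+)\ge\frac78\Big(\sum_s\beta_s\sqrt{\gamma_j^{(s)}\sigma_j(r_s)}\Big)^2\ge\frac78\cdot\frac\eta{64J}\ge\frac{\eta/2}{64J}.\qquad\square$$

*Proof of Theorem 3.1.* When the algorithm stops, (6) gives $f(\theta(\bar\gamma))\le d(\bar r)+\eta\le(1+\epsilon)f^*$.

A phase is run only if $\eta>\epsilon\,d(\bar r)\ge\epsilon(f^*-\eta)$, which implies $\eta>\epsilon f^*/2$. The first level is $2\|y\|^2\le2\rho f^*$, so there are at most $\mathcal L$ phases. Each uses one matrix $G(\bar\gamma)$, and the output uses one more.

Each phase costs $O(J)$ solves, which gives the second bound. For the first, $K\le f^*+2\eta$ implies

$$(JK/\eta)^{1/3}\le(2J)^{1/3}+(Jf^*/\eta)^{1/3}.$$

Over the phases, the last term forms a geometric series with sum $O((J/\epsilon)^{1/3})$. The remaining terms in Lemma 3.1 contribute $O(\mathcal L\sqrt{J\log J})$. $\square$

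## C Proof of the Lower Bound

*Proof of Lemma 4.1.* Since $R_Ty=-y$, we have $\max_j\|Z_j^\top y\|\le3(1+2h)\le4$. Thus $\rho\le4$. Note also that $\|\zeta_0\|^2=m+2h^2$ and $m\delta\ge1$.

We first bound $f^*$ from above. Let $x:=(\mathbf 1+\xi/\delta)\otimes v$. The entries of $\mathbf 1+\xi/\delta$ are nonnegative and sum to $m$, so the norms of the $m$ blocks of $x$ sum to $m$. Orthonormality of the chain gives $(u_t^\pm)^\top x=1/\delta$. Hence $\zeta_t^\top x=0$ for $t\ge1$, and

$$\Pi_Tx=\beta\zeta_0,\qquad\beta:=\frac{m+h/\delta}{m+2h^2}.$$

The coefficients $(x/\beta,-x/\beta)$ have fitted value $2\Pi_Tx/\beta=2\zeta_0$. Using $h/\delta\le m$, we obtain

$$f^*\le m+2h^2+\frac{4m}\beta\le5m+10h^2-\frac{2h}\delta<5m.\tag{C.1}$$

Next, consider the telescoping sum

$$s:=\zeta_0+h\sum_{t=1}^T\zeta_t-hu_T^-=\mathbf 1\otimes v+2h\,\xi'\otimes v'.$$

Because $v^\top v'=-2h$ and $\xi_j'\in[-\delta,2]$, its blocks satisfy

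$$\|s_j\|^2=1+4h^2\xi_j'(\xi_j'-2)\le1+10h^2\delta.$$

Thus all blocks of $\tilde s:=s/(1+5h^2\delta)$ have norm at most one.

We have $R_Ts=-s-2hu_T^-$. If $\theta_R\perp u_T^-$, it follows that

$$\tilde s^\top Z\theta=\tilde s^\top(\theta_I-\theta_R)\le\sum_{j=1}^J\|\theta_j\|.$$

Identity (5), together with $s^\top y=3\|\zeta_0\|^2\ge3m$, now gives

$$f(\theta)\ge d(\tilde s)\ge6m(1-5h^2\delta)-m=5m-30mh^2\delta.$$

Subtracting (C.1), we find

$$f(\theta)-f^*\ge\frac{2h}\delta-40mh^2\delta=\frac1{40m\delta^3}.$$

The claim follows because $f^*<5m$. $\square$

The chain will be built from vectors that satisfy many linear conditions and are still close to a coordinate vector. The next lemma supplies them. Its proof uses the idea of reducing leverage scores by reweighting, due to Cohen et al. (2015).

**Lemma C.1 (Spikes in a Subspace).** *Let $A=[a_1,\dots,a_N]\in\mathbb R^{k\times N}$ with $1\le k<N$, and put $\nu:=k/N$. There are an index $i$ and a vector $\omega\in\mathbb R^N$ such that*

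$$A(e_i+\omega)=0,\qquad\|\omega\|_\infty\le\nu,\qquad\|\omega\|^2\le\nu.$$

*Proof.* Fix $\varepsilon>0$. Minimize

$$\log\det W-\nu\sum_j\log t_j,\qquad\text{where}\quad W:=\varepsilon I+\sum_jt_ja_ja_j^\top,$$

over $t\in(0,1]^N$. A minimizer exists because the objective tends to infinity when any $t_j$ tends to zero.

At a minimizer, $\tau_j:=t_ja_j^\top W^{-1}a_j\le\nu$, with equality whenever $t_j<1$. Since $\sum_j\tau_j<k=\nu N$, some index $i$ has $t_i=1$. Define $\omega_j:=-t_ja_j^\top W^{-1}a_i$. Then

$$|\omega_j|\le\sqrt{t_j\tau_j\tau_i}\le\nu,\qquad\|\omega\|^2\le\sum_jt_j(a_j^\top W^{-1}a_i)^2\le\tau_i\le\nu.$$

Moreover, $A(e_i+\omega)=\varepsilon W^{-1}a_i$ has squared norm at most $\varepsilon\nu$. Let $\varepsilon\to0$ along a sequence on which $i$ is constant and $\omega$ converges. $\square$

*Proof of Lemma 4.2.* By adding dummy solves, we may assume that the algorithm makes exactly $T-1$ solves. We append a $T$-th solve with $D=0$, $b=0$ and $c$ equal to the output.

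We choose $z_0,w_0$, and hence $y$, before the algorithm starts. For $t\ge1$, we choose $z_t,w_t$ after seeing query $t$, and we answer that query using the design $[I,R_t]$. Let $r_t$ and $\theta^{(t)}$ be the resulting solution of (3).

*Step 1: the form of an answer.* Split query $t$ as $D=(D_I,D_R)$ and $c=(c_I,c_R)$. Define the diagonal matrices

$$E_0:=I,\qquad E_1:=(I+D_I+D_R)^{-1},\qquad E_2:=E_1D_R,\qquad E_3:=D_R-E_2D_R,$$

and the vectors $r^\circ:=E_1(b-c_I-c_R)$ and $\theta^\circ:=c_R+D_Rr^\circ$.

Whatever $z_t,w_t$ will be, we can write

$$R_tr_t=r_t+\chi,\qquad R_t\theta_R^{(t)}=\theta_R^{(t)}+\chi',$$

with $\chi,\chi'\in\operatorname{span}\{\zeta_0,\dots,\zeta_{t-1},u_{t-1}^-,u_t^+\}$. Substituting into (3) gives

$$r_t=r^\circ-E_2\chi-E_1\chi',\qquad\theta_R^{(t)}=\theta^\circ+E_3\chi-E_2\chi'.\tag{C.2}$$

Let $\mathcal P_t$ consist of the following $5t+3$ vectors, all of which are known before $z_t,w_t$ are chosen:

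- the vectors $r^\circ$ and $\theta^\circ$;
- the images of $\zeta_0,\dots,\zeta_{t-1},u_{t-1}^-$ under $E_1,E_2,E_3$;
- the vectors $r_s$ and $\theta_R^{(s)}$ for $1\le s<t$.

For $t=0$, take $\mathcal P_0=\emptyset$ and all $E_k=I$. We will arrange that

$$u_t^\pm\perp\mathcal P_t,\qquad(u_t^-)^\top E_k\,u_t^+=0\quad(k=0,1,2,3).\tag{C.3}$$

*Step 2: choosing $z_t$ and $w_t$.* Fix five disjoint subsets of $\{1,\dots,m\}$, each of size $\lfloor m/5\rfloor$. We keep two running sums $\Omega,\Omega'\in\mathbb R^m$, initially zero. A coordinate $j$ is *live* if it has not yet been used as a spike index and $|\Omega_j|,|\Omega_j'|\le\delta/2$. Step 3 will show, by induction on $t$, that each subset always contains at least $m/10$ live coordinates.

Impose the following conditions on a vector $\psi\in\mathbb R^m$:

- both $\psi\otimes v$ and $\psi\otimes v'$ are orthogonal to $\mathcal P_t$;
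- $\psi$ is orthogonal to $\mathbf 1$, $\Omega$, $\Omega'$ and all $z_s,w_s$ with $s<t$.

These are at most $12t+9\le21T$ homogeneous linear equations. Apply Lemma C.1 to the live coordinates of each subset, noting that $21T/(m/10)\le\delta/8$. We obtain five solutions with disjoint supports,

$$\psi_l=e_{i_l}+\omega_l,\qquad\|\omega_l\|_\infty\le\delta/8,\qquad\|\omega_l\|^2\le\delta/8,\qquad l=1,\dots,5.$$

The $i_l$ are the spike indices of this round.

Because $E_k$ is diagonal, the quadratic form

$$\mathcal Q_k(\psi):=(\psi\otimes v)^\top E_k(\psi\otimes v)=(\psi\otimes v')^\top E_k(\psi\otimes v')$$

is diagonal too. As in Radon's partition argument, we use the fact that five vectors in $\mathbb R^4$ are linearly dependent. There are numbers $\mu_l$, not all zero, such that

$$\sum_{l=1}^5\mu_l\,\mathcal Q_k(\psi_l)=0\qquad(k=0,1,2,3).$$

Since $\mathcal Q_0(\psi_l)=\|\psi_l\|^2>0$, both signs occur among the $\mu_l$. After rescaling the $\mu_l$, the vectors

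$$z_t:=\sum_{\mu_l>0}\sqrt{\mu_l}\,\psi_l,\qquad w_t:=\sum_{\mu_l<0}\sqrt{-\mu_l}\,\psi_l$$

both have unit norm. They are orthogonal to each other, to $\mathbf 1$, and to the earlier $z_s,w_s$. Furthermore,

$$(u_t^-)^\top E_k\,u_t^+=\mathcal Q_k(z_t)-\mathcal Q_k(w_t)=0.$$

This proves (C.3). We finish the round by adding $\sqrt{|\mu_l|}\,\omega_l$ to $\Omega$ if $\mu_l>0$, and to $\Omega'$ if $\mu_l<0$.

*Step 3: the construction yields a chain.* Since $\|\psi_l\|\ge1-\delta/8\ge3/4$, we have $\sqrt{|\mu_l|}\le4/3$. Before the update, $\psi_l\perp\Omega$ and $i_l$ is live, so $|\omega_l^\top\Omega|=|\Omega_{i_l}|\le\delta/2$. The same holds for $\Omega'$. One round therefore increases $\|\Omega\|^2+\|\Omega'\|^2$ by at most

$$5\Big(2\cdot\frac43\cdot\frac\delta2+\frac{16}9\cdot\frac\delta8\Big)\le10\delta.$$

Before any of the rounds $0,\dots,T$, the number of coordinates that are not live is consequently at most

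$$5T+\frac{10T\delta}{(\delta/2)^2}\le\frac{45T}\delta\le\frac m{40}.$$

As $T\ge1$ forces $m\ge4000$, each subset retains at least $m/10$ live coordinates. This completes the induction.

A round changes $\Omega$ and $\Omega'$ only at live coordinates, and by at most $\delta/6$. Their entries thus stay in $[-\delta,\delta]$. At the end, $\xi-\Omega$ and $\xi'-\Omega'$ consist of spikes with heights in $[0,4/3]$, and no spike index is used twice. All entries of $\xi$ and $\xi'$ therefore lie in $[-\delta,2]$, as a chain requires.

*Step 4: the answers are consistent.* By (C.2) and (C.3), $u_t^-$ is orthogonal to $r_t$ and $\theta_R^{(t)}$. So is every $u_s^\pm$ with $s>t$, by the definition of $\mathcal P_s$. Hence every $\zeta_s$ with $s>t$ is orthogonal to both vectors, and

$$R_Tr_t=R_tr_t,\qquad R_T\theta_R^{(t)}=R_t\theta_R^{(t)}.$$

It follows that $r_t$ and $\theta^{(t)}$ also solve (3) for the final design $[I,R_T]$, with the same value of $Z^\top r_t$. The algorithm therefore behaves on the fixed instance (9) exactly as it did during the construction. Its output is $\theta^{(T)}$, and $\theta_R^{(T)}\perp u_T^-$. $\square$

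*Proof of Theorem 4.1.* Take

$$m:=\lfloor J/2\rfloor,\qquad\delta:=\min\big\{1/2,\ (200m^2\epsilon)^{-1/3}\big\}.$$

The assumption on $\epsilon$ gives $\delta\ge m^{-1/2}$, so $m\delta\ge\sqrt m$. For large $J$ and a suitable $c_0$, we then have

$$T=\lfloor m\delta/2000\rfloor\ge c_0\min\{J,(J/\epsilon)^{1/3}\}.$$

By Lemmas 4.1 and 4.2, an algorithm that makes fewer than $T$ solves has relative error greater than $1/(200m^2\delta^3)\ge\epsilon$ on some instance (9).

If $J$ is odd, append one sphered pair supported on two new observations with zero response, and choose $\lambda$ so that again $\alpha_j=1$. Every solve splits into a solve for (9) and a known $2\times2$ system. Neither $f^*$ nor $\rho$ changes, and the new pair contributes a nonnegative amount to $f$. The same conclusion follows. $\square$
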